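# Sharp memory laws for recursive generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unifilar generator emits symbols one at a time and keeps a finite state determined by its output. Feng and Meng showed that imitating a nondegenerate two-state hidden Markov source for $T$ steps, with total error $\varepsilon$, takes $\Theta(\log(T/\varepsilon))$ bits. We identify the leading constants and treat any number of hidden states with positive transitions. Accuracy on every word is governed by the covering numbers of the set of predictive laws. At fixed tolerance, the state count lies between the covering numbers at radii $(\log T)/T$ and $1/T$, up to constant factors, and both ends are attained. For every nondegenerate binary two-state source it is of order $(T/\varepsilon)^s$, where $s$ is the dimension of that set. Accuracy on average is governed, up to a constant factor, by mean-square quantization of the predictive law. With fewer states, the output is at total variation distance tending to one from the source.

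## 1. Introduction

A generator with finitely many states must give the same future to histories whose true futures differ. Each identification introduces an error, and a long continuation meets many of them. The memory cost depends on how these errors combine.

For relative entropy they simply add, because every step contributes a nonnegative amount. For the log probability of an individual word they have signs. A generator might arrange for them to cancel, or might tolerate large errors at beliefs that no sequence can visit often. This paper determines how much such strategies can save.

### 1.1. Main results

Put $x=T/\varepsilon$. Let $K_{\rm gen}$ be the number of states needed for log error at most $\varepsilon$ on every continuation of length at most $T$. Let $K_{\rm KL}$ be the number needed for expected total relative entropy at most $\varepsilon$. For nondegenerate sources with two hidden states, Feng and Meng [1, Theorem 4.1] prove
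$$
cx^{d_*/2}\le K_{\rm gen}\le C(1+x),\qquad cx^{d_*/2}\le K_{\rm KL}\le C(1+\sqrt x),
$$
where $d_*$ is a small-ball exponent. Their explicit lower exponent in their running example is about $0.065$. They ask whether a recursive machine can match the quantization converse, and what happens with more hidden states.

Consider any stationary hidden Markov source with positive transitions. Let $\nu$ be the distribution of the conditional law of the future given the infinite past. Let $N(r)$ be the covering number of its support at radius $r$, and $M(a)$ the number of points needed to quantize $\nu$ with mean-square error $a$. For fixed $\varepsilon$ we prove
$$
c\,N\Big(\frac{\log T}{T}\Big)\le K_{\rm gen}\le C\,N\Big(\frac1T\Big),
\qquad K_{\rm KL}\asymp M\Big(\frac1T\Big). \tag{1.1}
$$
Theorems 3.1 and 4.1 also give versions valid for all $T$ and $\varepsilon$. Neither bound on $K_{\rm gen}$ can be improved in general.

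- For every nondegenerate binary two-state source, $K_{\rm gen}\asymp x^s$, where $s$ is the dimension of the support. Overlapping filter images are allowed (Theorem 5.1).
- For an explicit source with $N(r)\asymp r^{-s}$, one has $K_{\rm gen}\asymp(T/\log T)^s$ (Theorem 3.3).

The second law in (1.1) has a strong converse. Order $M(1/T)$ states are needed even to keep the total variation distance below $0.99$.

For all nondegenerate two-state sources and fixed $\varepsilon$, the two bit costs are asymptotic to $s\log_2T$ and $\frac D2\log_2T$, where $D\le s$ is the quantization dimension of $\nu$. Uniform accuracy thus takes asymptotically at least twice as many bits as average accuracy.

### 1.2. Relation to previous work

The machine model and the uniform and KL criteria come from [1]. The KL converse there builds on the coarse-graining bounds of Yang et al. [2]; ours applies the same argument to blocks. Marzen and Crutchfield [3] and Jurgens and Crutchfield [4] relate the size of static predictive features to dimensions of mixed states. Those are constructions and do not give lower bounds for generators.

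Rounding a recursion to a codebook is known as Markovian quantization [5]. We combine it with Hilbert-metric filter stability [6], after removing the unobservable directions of the belief as in [7]. The converse for worst-case words is the main new step. It uses a value function of the kind familiar in ergodic optimization [8]. The source in Theorem 3.3 borrows the two contraction rates of Bedford–McMullen carpets [9], and the strong converse uses the Hellinger process [10].

The geometric facts for two states are known. Existence of the dimensions follows from Falconer [11] and Kesseböhmer, Niemann and Zhu [12]. The pressure formulas are those of Bowen [13] and of Graf–Luschgy and Lindsay–Mauldin [14, 15]. Our contribution is to show that they give the memory of generation. For overlapping images we also use the method of Lasota and Yorke [16].

Section 2 turns codebooks into machines. Sections 3 and 4 treat uniform and average accuracy, and Section 5 specializes to two states. The appendices contain the proofs.

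## 2. Tasks, loss, and predictive laws

### 2.1. Sources and machines

The hidden chain has $m$ states, a strictly positive transition matrix $P$, and starts in its stationary law $\pi$. State $i$ emits $y\in\mathcal A$ with probability $g_i(y)\ge0$. The alphabet is finite, $|\mathcal A|\ge2$, and each symbol is emitted by some state. Constants $c,C>0$, and those implicit in $\asymp$, depend only on the source and on parameters declared fixed. We assume $x=T/\varepsilon\ge3$.

Put $L_y=\operatorname{diag}(g_i(y))P$ and $L_w=L_{w_1}\cdots L_{w_n}$. For a belief $u$ about the next hidden state, set
$$
\mathsf P_u(w)=uL_w\mathbf 1,\qquad F_w(u)=\frac{uL_w}{\mathsf P_u(w)}.
$$
The belief after history $h$ is $u(h)=F_h(\pi)$. The convex hull $\mathcal C$ of the rows of $P$ contains $\pi$ and is preserved by every $F_y$. On $\mathcal C$ we have $\mathsf P_u(y)\ge\beta>0$, so every word is possible.

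A $K$-state generator starts from a fixed state. At time $t$ it emits from a law depending on $(t,Z_t)$, and $Z_{t+1}$ is a function of $(t,Z_t,Y_{t+1})$. The same update reads a supplied history. Write $\mathsf Q(w\mid h)$ for the probability of generating $w$ after reading $h$. We minimize $K$ under four criteria.

| Count | Requirement |
|---|---|
| $K_{\rm gen}(T,\varepsilon)$ | $\lvert\log\mathsf P_{u(h)}(w)-\log\mathsf Q(w\mid h)\rvert\le\varepsilon$ for all $h$ and all $w$ of length at most $T$ |
| $K_{\rm init}(T,\varepsilon)$ | The same, for the empty history only |
| $K_{\rm KL}(T,\varepsilon)$ | At every start time, the expected relative entropy of the true law of the next $T$ symbols with respect to the generated law is at most $\varepsilon$ |
| $K_{\rm TV}(T,\tau)$ | The true and generated laws of the first $T$ symbols are within total variation $\tau$ |

The corresponding bit costs are $b=\lceil\log_2K\rceil$. Clearly $K_{\rm KL}\le K_{\rm gen}$. Cutting a word into $k$ pieces gives
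$$
K_{\rm init}(kT,k\varepsilon)\le K_{\rm gen}(T,\varepsilon),\qquad k\ge1. \tag{2.1}
$$

### 2.2. Geometry of the predictive laws

Distinct beliefs can predict the same future, so we compare them by
$$
d(u,v)=\sup_w\left|\log\frac{\mathsf P_u(w)}{\mathsf P_v(w)}\right|.
$$
Identifying points of $\mathcal C$ at distance zero gives a compact metric space $\mathcal S$, on which the maps $F_y$ act.

**Lemma 2.1 (Observable contraction).** *There are $A\ge1$ and $0<\kappa<1$ such that $d(F_wu,F_wv)\le A\kappa^{|w|}d(u,v)$ on $\mathcal S$. Fix $\ell$ with $A\kappa^\ell\le1/4$. Then*
$$
\max_{w\in\mathcal A^\ell}\left|\log\frac{\mathsf P_u(w)}{\mathsf P_v(w)}\right|\ge\frac34\,d(u,v). \tag{2.2}
$$

For any two-sided symbol sequence, let $u_t=u(Y_{1:t})$ and $U_t=\lim_nF_{Y_{t-n:t}}(\pi)$. Then
$$
d(u_t,U_t)\le C\kappa^t. \tag{2.3}
$$
Under the source, let $\nu_t$ and $\nu$ be the laws of $u_t$ and $U_t$, with supports $X_t$ and $X$. Since every word is possible, $X$ is the set of all values of $U_0$, and $X=\bigcup_yF_y(X)$.

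A *codebook* is a finite nonempty subset of $\mathcal S$. Let $N(r)$ be the least size of a codebook within distance $r$ of every point of $X$. Let $N_*(r)$ be the supremum over $t$ of the same quantity for $X_t$. Put
$$
\mathcal E_K(\mu)=\min_{|B|\le K}\int d(u,B)^2\,\mu(du),\qquad M(a)=\min\{K:\mathcal E_K(\nu)\le a\}.
$$

**Lemma 2.2 (Change of scale).** *If $G$ is $N$, $N_*$ or $M$, then $G(r/\theta)\le C\theta^CG(r)$ for all $r>0$ and $\theta\ge1$.*

### 2.3. From codebooks to machines

A codebook need not be compatible with the filter update. Making it compatible costs only a constant factor.

**Proposition 2.3 (Recursive realization).** *Fix $C_0>0$, and let $B_0,B_1,\ldots$ be codebooks of size at most $K$.*

1. *If $\sum_{j=t}^{t+T-1}d(u_j,B_j)\le C_0\varepsilon$ for every $t$ and every symbol sequence, then $K_{\rm gen}(T,\varepsilon)\le CK$.*
2. *If $\sum_{j=t}^{t+T-1}\mathbb E\,d(u_j,B_j)^2\le C_0\varepsilon$ for every $t$, then $K_{\rm KL}(T,\varepsilon)\le CK$.*

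*Suppose instead that a single codebook satisfies either hypothesis with $U_j$ in place of $u_j$. Then a time-homogeneous generator with at most $C(K+\varepsilon^{-\gamma})$ states meets the corresponding criterion, where $\gamma=\log|\mathcal A|/\log(1/\kappa)$.*

The machine rounds once every $\ell$ symbols. Rounding can double the inherited error, but the intervening block has divided it by four. The term $\varepsilon^{-\gamma}$ pays for the first few observations.

## 3. The memory cost of uniform accuracy

### 3.1. The covering law

**Theorem 3.1 (Uniform generation).** *For every source of Section 2.1,*
$$
c\,N\Big(\frac{\log x}{x}\Big)\le K_{\rm gen}(T,\varepsilon)\le C\Big(N\Big(\frac1x\Big)+\varepsilon^{-\gamma}\Big). \tag{3.1}
$$
*The upper bound is time-homogeneous. The lower bound permits a free clock, and holds for $K_{\rm init}$ whenever $T\ge C\log x$. Moreover, uniformly as $x\to\infty$,*
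$$
b_{\rm gen}(T,\varepsilon)=\log_2\big(N(1/x)+N_*(\varepsilon)\big)+O(\log\log x). \tag{3.2}
$$

### 3.2. A converse for worst-case words

The chain rule sees squared errors along typical sequences. The next proposition sees first powers of the errors along any random sequence we choose.

**Proposition 3.2 (Test-process converse).** *Suppose a $K$-state generator meets the initial criterion with $T\ge\ell$ and tolerance $\varepsilon$. There are codebooks $B_0,\ldots,B_{T-\ell}$ of size at most $K$ with the following property. Let $Y_{1:T}$ be adapted to a filtration $(\mathcal G_t)$ under an arbitrary probability $R$, and put*
$$
\omega_t=\min_{w\in\mathcal A^\ell}R(Y_{t+1:t+\ell}=w\mid\mathcal G_t).
$$
*Then, with $u_t=u(Y_{1:t})$ still computed by the source's filter,*
$$
\sum_{t=0}^{T-\ell}\mathbb E_R\big[\omega_t\,d(u_t,B_t)\big]\le16\ell\varepsilon. \tag{3.3}
$$

The proof follows the largest final error still attainable from the current prefix. This value can only decrease, and by at most $2\varepsilon$ in total. If two histories share a state but have different beliefs, some short continuation of one of them lowers it by a comparable amount.

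A test process can steer the belief to any neighbourhood of radius $1/x$ in $X$ within $O(\log x)$ steps. This steering time is the logarithm in (3.1).

### 3.3. A source that saves the logarithm

**Theorem 3.3 (Sharpness of the lower bound).** *There is a source of Section 2.1, on six symbols, such that with $s=\log6/\log100$ and any fixed $\varepsilon>0$,*
$$
N(r)\asymp r^{-s}\quad(r\downarrow0),\qquad
K_{\rm gen}(T,\varepsilon)\asymp K_{\rm init}(T,\varepsilon)\asymp\Big(\frac T{\log T}\Big)^s\quad(T\to\infty).
$$

For this source, most cells of a fine cover are reached only after a run of a particular length, of order $\log T$. Every sequence visits them rarely, so the generator can describe them coarsely.

## 4. The memory cost of average accuracy

**Theorem 4.1 (Quantization law and strong converse).** *For every source of Section 2.1,*
$$
K_{\rm KL}(T,\varepsilon)\asymp\min\Big\{K:\ \sup_{t\ge0}\sum_{j=t}^{t+T-1}\mathcal E_K(\nu_j)\le\varepsilon\Big\}, \tag{4.1}
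$$
$$
c\,M(1/x)\le K_{\rm KL}(T,\varepsilon)\le C\big(M(1/x)+\varepsilon^{-\gamma}\big). \tag{4.2}
$$
*For every $K$-state generator, the true and generated laws $\mathsf P^T,\mathsf Q^T$ of the first $T$ symbols satisfy*
$$
1-d_{\rm TV}(\mathsf P^T,\mathsf Q^T)\le\frac{C}{T\,\mathcal E_K(\nu)}. \tag{4.3}
$$
*In particular, for fixed $\varepsilon>0$ and $0<\tau<1$,*
$$
K_{\rm TV}(T,\tau)\asymp K_{\rm KL}(T,\varepsilon)\asymp M(1/T).
$$

Formula (4.1) determines the memory to within a bounded number of bits. It says that the quantization converse of [1] is attained recursively once next-symbol laws are replaced by laws of the whole future.

**Corollary 4.2 (Any number of hidden states).** *Suppose $P$ is invertible and all emission probabilities are positive. Either the observations are i.i.d., or $M(a)\ge ca^{-c}$ for $0<a<1$. In the second case, $b_{\rm gen}$ and $b_{\rm KL}$ are $\Theta(\log x)$.*

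## 5. Classification for two hidden states

### 5.1. Exact exponents

Call a two-state source *nondegenerate* if its emission probabilities are positive, its emission laws differ, and its transition rows differ. Identify a belief with the probability of the second state, and let $J$ be the convex hull of $X$.

The source is *separated* if the intervals $F_y(J)$ are pairwise disjoint, and *covering* if their union is $J$. Their union always contains both endpoints of $J$. Hence every nondegenerate source with a binary alphabet is separated or covering.

Put $p_w=\mathsf P_\pi(w)$ and $r_w=|\det L_w|/p_w^2$.

**Theorem 5.1 (Two-state exponents).** *Consider a nondegenerate two-state source.*

1. *The box dimension $s$ of $X$ and the quadratic quantization dimension $D$ of $\nu$ exist, and $0<D\le s\le1$. As $x\to\infty$ with $\varepsilon\ge x^{-o(1)}$,*
$$
b_{\rm gen}\sim s\log_2x,\qquad b_{\rm KL}\sim\tfrac D2\log_2x.
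$$
2. *If the source is separated, then $K_{\rm gen}\asymp x^s$ and $K_{\rm KL}\asymp x^{D/2}$ for all $x\ge3$. Here $D/2=q/(1-q)$, and $s,q$ are the unique solutions of*
$$
\lim_n\frac1n\log\sum_{|w|=n}r_w^{\,s}=0,\qquad
\lim_n\frac1n\log\sum_{|w|=n}(p_wr_w^2)^q=0. \tag{5.1}
$$
3. *If the source is covering, then $s=1$ and $K_{\rm gen}\asymp x$ for all $x\ge3$.*

*In cases 2 and 3, $K_{\rm init}(T,\varepsilon)\asymp T^s$ for fixed $\varepsilon$.*

In the last two cases, a stationary test process spreads the belief evenly over $X$ while leaving all short continuations possible. No time is lost in steering.

### 5.2. An explicit example

The two-regime model of [1] is symmetric and binary, with hidden flip probability $1/5$ and emission noise $1/10$. It is separated. The one-step estimates in Appendix D.4 locate its coefficients of $\log_2x$.

| Criterion | Bounds in [1] | Exact coefficient |
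|---|---|---|
| Uniform word error | about $0.065$ to $1$ | $s\in(0.47,\,0.73)$ |
| Total KL | about $0.065$ to $1/2$ | $D/2\in(0.23,\,0.29)$ |

The expressions in (5.1) converge at rate $O(1/n)$, so longer words determine both numbers to any precision.

## 6. Discussion

Average accuracy depends on how the source distributes its beliefs, and its cost has the same order for relative entropy and total variation. Uniform accuracy depends on which beliefs are possible and, through the logarithm in (3.1), on how often a sequence can return to them.

Two questions remain. We do not know where $K_{\rm gen}$ falls within (3.1) for two-state sources that are neither separated nor covering; these have at least three symbols. Also, when $\varepsilon$ is polynomially small in $x$, the general formulas (3.2) and (4.1) involve finite histories. We have not determined when they can be replaced by stationary quantities.

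## Appendix A. Contraction and recursive realization

Let $d_H(u,v)=\max_i\log(u_i/v_i)-\min_i\log(u_i/v_i)$ on positive probability vectors. We use two facts from [6] and [1, Appendix A.1], both valid with zero emissions. First, $d_H(F_yu,F_yv)\le\kappa\,d_H(u,v)$ for some $0<\kappa<1$. Second, $d\le d_H$.

**Proof of Lemma 2.1.** Let $p_*=\min_{i,j}P_{ij}$. On $\mathbb R^m$ define the finite seminorm
$$
\|a\|=\sup_w\frac{|aL_w\mathbf 1|}{\mathsf P_\pi(w)},
$$
where the empty word is included, and let $\mathcal N$ be its kernel. For $u\in\mathcal C$, the ratio $\mathsf P_u(w)/\mathsf P_\pi(w)$ lies in $[p_*,1/p_*]$. Hence $d(u,v)\asymp\|u-v\|$ on $\mathcal C$.

All norms on $\mathbb R^m/\mathcal N$ are equivalent. For $u,v\in\mathcal C$ there is therefore $v'\in v+\mathcal N$ with $\|u-v'\|_\infty\le Cd(u,v)$. Its coordinates sum to one, and it assigns the same word probabilities as $v$.

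If $Cd(u,v)\le p_*/2$, then $v'$ has coordinates at least $p_*/2$, and $d_H(u,v')\le Ad(u,v)$ for a constant $A$. Otherwise take $v'=v$. The same inequality holds after enlarging $A$, since $\mathcal C$ has finite Hilbert diameter. In both cases,
$$
d(F_wu,F_wv)=d(F_wu,F_wv')\le\kappa^{|w|}d_H(u,v')\le A\kappa^{|w|}d(u,v).
$$

Let $d_\ell$ be the left side of (2.2). A shorter word has absolute log ratio at most $d_\ell$, by summing over its extensions. A longer word has absolute log ratio at most $d_\ell+d(u,v)/4$, by factoring after $\ell$ symbols. This gives (2.2). ∎

**Proof of Lemma 2.2.** For a codebook $B$, put
$$
B^+=\bigcup_{|w|=\ell}F_w(B)\ \cup\ \bigcup_{j<\ell}X_j.
$$
Then $|B^+|\le C|B|$, and
$$
d(u_t,B^+)\le\tfrac14d(u_{t-\ell},B)\quad(t\ge\ell),\qquad d(u_t,B^+)=0\quad(t<\ell). \tag{A.1}
$$
The first inequality also holds for $U_t$. Repeating this refinement $O(1+\log\theta)$ times proves the lemma. ∎

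**Proof of Proposition 2.3.** Start at a point $\hat u_0\in B_0$ nearest to $\pi$. Update $\hat u_t$ by the exact filter, and at each time $j\ell$ round it to a nearest point of $B_{j\ell}$. The machine stores the index of the last codeword and the fewer than $\ell$ symbols read since. It has at most $CK$ states and emits from $\mathsf P_{\hat u_t}$. It is time-homogeneous if the codebook is constant.

Let $e_t=d(u_t,\hat u_t)$, and let $v$ be the value just before rounding at time $j\ell$. Then
$$
e_{j\ell}\le d(u_{j\ell},v)+d(v,B_{j\ell})\le2d(u_{j\ell},v)+d(u_{j\ell},B_{j\ell})\le\tfrac12e_{(j-1)\ell}+d(u_{j\ell},B_{j\ell}).
$$
Between roundings the error grows by at most the factor $A$. Thus
$$
e_t\le2A\sum_{n=0}^t2^{-n/\ell}\,d(u_{t-n},B_{t-n}).
$$

The one-step log error is at most $e_t$. The one-step relative entropy is at most the chi-square divergence, hence at most $(\exp(e_t)-1)^2\le Ce_t^2$. Sum over $T$ consecutive times, using Cauchy–Schwarz for the squares. Under either hypothesis the total loss is at most $C\varepsilon$. By (A.1), a bounded number of preliminary refinements $B_t\mapsto(B_{\max(t-\ell,0)})^+$ reduces it to $\varepsilon$.

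For the last assertion, let $n\ge0$ be least with $\kappa^n\le\varepsilon$. Add $\bigcup_{t<n}X_t$ to the codebook, which costs at most $C\varepsilon^{-\gamma}$ points. The distances vanish before time $n$. Afterwards, (2.3) lets us replace $U_t$ by $u_t$ at total cost $C\sum_{t\ge n}\kappa^t\le C\varepsilon$. ∎

## Appendix B. Proofs for uniform accuracy

### B.1. The test-process converse

**Proof of Proposition 3.2.** For $w\in\mathcal A^T$ let $\Lambda(w)=\log\mathsf P_\pi(w)-\log\mathsf Q(w)$, so that $|\Lambda|\le\varepsilon$. Define
$$
V(h)=\max_{|v|=T-|h|}\Lambda(hv),\qquad
\sigma(h)=\max_{w\in\mathcal A^\ell}\{V(h)-V(hw)\}\quad(|h|\le T-\ell).
$$
Extending a prefix cannot increase $V$. Hence the oscillation of $w\mapsto V(hw)$ on $\mathcal A^\ell$ is at most $\sigma(h)$.

Suppose $h,h'$ have the same length and lead to the same state, with beliefs $u,u'$. The generator gives them identical continuation probabilities. So for $w\in\mathcal A^\ell$ and every completion $v$,
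$$
\Lambda(hwv)-\Lambda(h'wv)=a+\log\frac{\mathsf P_u(w)}{\mathsf P_{u'}(w)}+\log\frac{\mathsf P_{F_wu}(v)}{\mathsf P_{F_wu'}(v)},
$$
where $a$ depends only on $h,h'$. The last term has absolute value at most $d(u,u')/4$. Maximizing over $v$ gives
$$
\left|V(hw)-V(h'w)-a-\log\frac{\mathsf P_u(w)}{\mathsf P_{u'}(w)}\right|\le\frac14d(u,u').
$$

A log ratio of two probability vectors has nonnegative maximum and nonpositive minimum. By (2.2), its oscillation here is at least $\frac34d(u,u')$. Comparing oscillations yields
$$
d(u,u')\le4\{\sigma(h)+\sigma(h')\}.
$$
For each state reachable at time $t$, choose a history leading to it with least $\sigma$, and put its belief in $B_t$. Then $d(u(h),B_t)\le8\sigma(h)$ for all $h\in\mathcal A^t$.

All differences $V(h)-V(hw)$ are nonnegative, and the largest is chosen with conditional probability at least $\omega_t$. Therefore
$$
\mathbb E_R[\omega_t\,d(u_t,B_t)]\le8\,\mathbb E_R\big[V(Y_{1:t})-V(Y_{1:t+\ell})\big].
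$$
The differences on the right form $\ell$ telescoping sums, each at most $2\varepsilon$. ∎

### B.2. The covering law

**Proof of Theorem 3.1.** A cover of $X$ at radius $1/x$ and Proposition 2.3 give the upper bound in (3.1).

For the lower bound, choose $n=O(\log x)$ so that $F_v(\mathcal S)$ has diameter at most $1/(4x)$ whenever $|v|=n$. By (2.1), it suffices to treat the initial criterion with $T\ge n+\ell$.

Put $r=C_1(\log x)/x$, where $C_1\ge1$. Take a maximal family $z_1,\ldots,z_k\in X$ with pairwise distances greater than $r$, so that $k\ge N(r)$. Choose words $v_i\in\mathcal A^n$ with $z_i\in F_{v_i}(X)$.

Let $R$ consist of independent rounds. Each round writes $v_i$ for a uniform index $i$, followed by $\ell$ independent uniform symbols. At the time $t$ when $v_i$ ends, we have $d(u_t,z_i)\le r/4$ and $\omega_t=|\mathcal A|^{-\ell}$.

A codeword is within $r/2$ of at most one $z_i$. If $k\ge2K$, it follows that $\mathbb E_Rd(u_t,B_t)\ge r/8$. Then (3.3) gives
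$$
\Big\lfloor\frac T{n+\ell}\Big\rfloor r\le C\varepsilon,
$$
which fails for a sufficiently large $C_1$. Thus $K>N(r)/2$, and Lemma 2.2 removes $C_1$.

For (3.2), consider a generator meeting the uniform criterion. Its log error on any $\ell$ symbols is at most $\ell\varepsilon$. By (2.2), equal-length histories sharing a state have beliefs within $3\ell\varepsilon$. Hence $K_{\rm gen}\ge N_*(3\ell\varepsilon)\ge cN_*(\varepsilon)$. Also $K_{\rm gen}\ge c(\log x)^{-C}N(1/x)$, by (3.1) and Lemma 2.2.

Conversely, choose $1\le n\le C\log x$ with $\kappa^n\le\varepsilon$, which is possible because $1/\varepsilon\le x$. For $t<n$ cover $X_t$ at radius $\varepsilon/n$, and afterwards cover $X$ at radius $1/x$. By (2.3), Proposition 2.3 and Lemma 2.2,
$$
K_{\rm gen}\le C\big(N(1/x)+(\log x)^CN_*(\varepsilon)\big).
$$
Taking logarithms proves (3.2). ∎

### B.3. The six-symbol source

**Proof of Theorem 3.3.** *Construction.* A hidden register takes values $0,1,2$. Describe its law by the probabilities $(\xi_1,\xi_2)$ of the last two values. The affine maps
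$$
f_0(\xi)=\Big(\frac{\xi_1+2}{10},\frac1{10}\Big),\qquad
f_i(\xi)=\Big(\frac{\xi_1+4}{10},\frac{\xi_2}{100}+\frac i{10}\Big),\quad i=1,2,3,
$$
send the probability triangle into its interior. They are therefore given by positive stochastic matrices.

Each symbol $i\in\{0,1,2,3\}$ is emitted with probability $1/5$, and the register then moves by the matrix of $f_i$. Two further symbols $\pm$ have probabilities $1/10$ if the register is $0$, and $1/10\pm1/20$ otherwise. After either of these, the register is redrawn from the fixed point of $f_0$.

The pair (register, last symbol) is a Markov chain with strictly positive transitions, and it determines the output. So the source belongs to Section 2.1. Its filter acts on $\xi$ by the maps above. The probabilities of the words $+$ and $0{+}$ are affine functions that together determine $\xi$. Thus $d$ is comparable to Euclidean distance.

*Covering numbers.* The symbols $\pm$ act like an infinite string of zeros. Let $X^{(j)}$ consist of the values of $U_0$ whose past ends in a run of exactly $j$ symbols from $\{1,2,3\}$, allowing $j=\infty$. The decimal digits of $\xi_1$ are $2$ or $4$, and the first $j$ equal $4$. The coordinate $\xi_2$ is determined by the final run. If $j\ge k$, the last $k$ symbols determine it to within $100^{-k}$.

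At radius $C100^{-k}$, which we call level $k$, the set $X^{(j)}$ is therefore covered by
$$
n(j,k)=2^{\max(2k-j,0)}\,3^{\min(j,k)}
$$
points. The union over $j\ge2k$ is covered by $3^k$ points. For $j\le2k$,
$$
n(j,k)\le6^k(2/3)^{|j-k|}. \tag{B.1}
$$
So $C6^k$ points cover $X$ at level $k$. Conversely, varying the final run and the next $k-1$ free digits of $\xi_1$ gives $3^k2^{k-1}$ points of $X^{(k)}$ at mutual distance at least $c100^{-k}$. Hence $N(r)\asymp r^{-s}$, and Theorem 3.1 gives the lower bounds.

*The codebook.* Let $n\ge1$ be least with $100^n\ge T/\log T$. For $j<2n$, cover $X^{(j)}$ at level $n+\lfloor|j-n|/10\rfloor$. Raising the level by one multiplies $n(j,k)$ by at most $12$. Since $\frac23\,12^{1/10}<1$, (B.1) bounds the total size of these covers by $C6^n$.

Cover the union over $j\ge2n$ at level $k=n+\lfloor n/10\rfloor$. This takes at most $2^{2k-2n}3^k\le6^n$ points. The combined codebook $B$ has size at most $C6^n$, and
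$$
d(U,B)\le C\,100^{-n}\,100^{-\min(|j-n|,n)/10},\qquad U\in X^{(j)}.
$$

Consider any $T$ consecutive times. Each time with $j<n/2$ or $j\ge2n$ contributes at most $C100^{-n}/n$. The other times belong to runs of length at least $n/2$, and at most $2+2T/n$ such runs meet the interval. Within a run, $j$ increases by one at each step, so these times contribute at most $C100^{-n}$ per run. Thus
$$
\sum_td(U_t,B)\le C\,100^{-n}(1+T/n)\le C.
$$
For fixed $\varepsilon$, Proposition 2.3 gives $K_{\rm gen}\le C6^n\le C(T/\log T)^s$. ∎

## Appendix C. Proofs for average accuracy

**Proof of Theorem 4.1.** *Relative entropy.* The upper bounds in (4.1) and (4.2) follow from Proposition 2.3.

Given a generator, let $\mathsf Q^\ell_{t,z}$ be its law of $\ell$ symbols from state $z$ at time $t$. For each $z$, choose a point of $\mathcal S$ whose $\ell$-symbol law is nearest to $\mathsf Q^\ell_{t,z}$ in total variation. Call the resulting codebook $B_t$. Words of length $\ell$ have probability at least $\beta^\ell$ under every belief. The triangle inequality and (2.2) therefore give
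$$
d(u_t,B_t)\le C\,d_{\rm TV}\big(\mathsf P^\ell_{u_t},\mathsf Q^\ell_{t,Z_t}\big). \tag{C.1}
$$

Let $\delta_t$ be the expected one-step relative entropy at time $t$. By the chain rule, the KL criterion says that any $T$ consecutive $\delta_t$ sum to at most $\varepsilon$. Pinsker's inequality and (C.1) give $\mathcal E_K(\nu_t)\le C\sum_{i<\ell}\delta_{t+i}$. Thus
$$
\sup_t\sum_{j=t}^{t+T-1}\mathcal E_K(\nu_j)\le C\ell\varepsilon.
$$
A bounded number of refinements (A.1) proves (4.1). By (2.3), $|\mathcal E_K(\nu_t)-\mathcal E_K(\nu)|\le C\kappa^t$. Letting $t\to\infty$ in (4.1) proves the lower bound in (4.2).

*Total variation.* Under the source, put
$$
W_j=d(u_{j\ell},B_{j\ell})^2,\qquad S=\sum_{0\le j<\lfloor T/\ell\rfloor}W_j,\qquad \mu=\mathbb ES.
$$
Then $\mu\ge cT\mathcal E_K(\nu)-C$.

We claim that $\operatorname{Var}S\le C\mu$. The function $d(\cdot,B)^2$ is bounded and Lipschitz, uniformly in $B$. For $i<j$, put $k=\lfloor(j-i)\ell/2\rfloor$. By Lemma 2.1, $W_j$ is within $C\kappa^k$ of a bounded function of the last $k$ symbols up to time $j\ell$.

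Conditioning on $Y_{1:i\ell}$ changes the law of those symbols by at most $(1-p_*)^k$ in total variation, because at least $k$ hidden transitions intervene. Hence, for some $\vartheta<1$,
$$
\big|\mathbb E(W_j\mid Y_{1:i\ell})-\mathbb EW_j\big|\le C\vartheta^{j-i}.
$$
Since $W_i\ge0$, this gives $\operatorname{Cov}(W_i,W_j)\le C\vartheta^{j-i}\mathbb EW_i$. Also $\operatorname{Var}W_i\le C\mathbb EW_i$, and the claim follows by summation.

Any two probability vectors satisfy $\sum\sqrt{pq}\le\exp(-d_{\rm TV}(p,q)^2/2)$. By (C.1), the conditional value of this sum for block $j$ is at most $e^{-cW_j}$. Let $H$ be the ratio of generated to true probability of the first $\ell\lfloor T/\ell\rfloor$ symbols. Conditioning block by block gives $\mathbb E[\sqrt H\,e^{cS}]\le1$. With Chebyshev's inequality,
$$
1-d_{\rm TV}(\mathsf P^T,\mathsf Q^T)\le\mathbb E\min(1,H)\le\mathbb P(S<\mu/2)+e^{-c\mu/2}\le C/\mu.
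$$
This proves (4.3) when $T\mathcal E_K(\nu)$ exceeds a constant. Otherwise (4.3) holds by enlarging $C$.

Finally, (4.3) and Lemma 2.2 give $K_{\rm TV}\ge cM(1/T)$. Pinsker's inequality gives $K_{\rm TV}(T,\tau)\le K_{\rm KL}(T,2\tau^2)$, and (4.2) completes the proof. ∎

**Proof of Corollary 4.2.** The kernel $\mathcal N$ from Appendix A satisfies $\mathcal NL_y\subseteq\mathcal N$. Each $L_y$ is invertible, so it acts invertibly on $\mathbb R^m/\mathcal N$. The inverse of $F_y$ is $v\mapsto vL_y^{-1}/(vL_y^{-1}\mathbf 1)$, whose denominator is at least one on $F_y(\mathcal S)$. This inverse is Lipschitz. Thus $d(F_yu,F_yv)\ge\lambda d(u,v)$ for some $0<\lambda<1$.

If $X$ is a single point, the observations are i.i.d. Otherwise there are two words of a common length $k$ whose images of $\mathcal S$ are disjoint. The $2^j$ concatenations of $j$ such words have images at mutual distance at least $c\lambda^{kj}$, each of $\nu$-mass at least $\beta^{kj}$.

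A codebook with $K<2^j$ points is at distance at least $c\lambda^{kj}/2$ from one of these images. So $\mathcal E_K(\nu)\ge c(\beta\lambda^2)^{kj}$, which gives $M(a)\ge ca^{-c}$. The bit bounds follow from (4.2), (3.1) and Lemma 2.2. ∎

## Appendix D. Proof of Theorem 5.1

The next-symbol law is an injective affine function of $u$, so $d(u,v)\asymp|u-v|$. Differentiation gives $F_w'(u)=\det L_w/\mathsf P_u(w)^2$. Since $\mathsf P_u(w)\asymp p_w$ on $\mathcal C$,
$$
|F_w'|\asymp r_w,\qquad p_{vw}\asymp p_vp_w,\qquad r_{vw}\asymp r_vr_w,\qquad c^{|w|}\le r_w\le C\kappa^{|w|}. \tag{D.1}
$$
Each $F_y$ is monotone and preserves $J$. Also $\pi=\mathbb EU_0\in J$, so every $u_t$ lies in $J$.

### D.1. The leading coefficients

We use two published results.

- Let $X$ be a nonempty compact metric space. Suppose that, for every small ball of radius $r$ centred in $X$, there is a map $\psi$ from $X$ into that ball with $d(\psi u,\psi v)\ge cr\,d(u,v)$. Then the box dimension of $X$ exists [11, Theorem 4].
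- Let $\nu$ be the image, under the coding map, of a Gibbs measure for a finite system of injective conformal $C^1$ contractions. Then $D=\lim_K2\log K/\log(1/\mathcal E_K(\nu))$ exists. No separation is required [12, Corollary 1.12].

For the first, take $\psi=F_w$, where $w$ is the shortest suffix of a past coding the centre for which $F_w(X)$ has diameter at most $r$. The hypothesis follows from (D.1).

For the second, use log-odds coordinates, in which each $F_y$ is a smooth contraction of the line with nonzero derivative. By (2.3), the law of the past is a Gibbs measure for the Hölder potential $\log\mathsf P_{U_{-1}}(Y_0)$.

The source is not i.i.d., because symbols with different likelihood ratios lead to different predictions. Corollary 4.2 thus gives $D>0$. The inequalities $M(r^2)\le N(r)\le C/r$ for $r<1$ give $D\le s\le1$. Now $N(r)=r^{-s+o(1)}$ and $M(a)=a^{-D/2+o(1)}$, so part 1 follows from (3.1) and (4.2).

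### D.2. Separated images

*Counting words.* Let $\phi_w$ be either $r_w$ or $p_wr_w^2$. By (D.1), the limit of $n^{-1}\log\sum_{|w|=n}\phi_w^a$ exists, with error $O(1/n)$. It decreases continuously and strictly from $\log|\mathcal A|$ to $-\infty$ as $a$ increases from zero. Let $a$ be its root, so that $a=s$ or $a=q$ as defined by (5.1). We have $q<1$, because $\sum_{|w|=n}p_wr_w^2\le C\kappa^{2n}$.

At the root, $\sum_{|w|=n}\phi_w^a\asymp1$. Normalize these weights to a probability on $\mathcal A^n$. A word $w$ then has probability comparable to $\phi_w^a$ at every position. Averaging over positions and taking a subsequential limit gives a stationary law $R$ with $R(w)\asymp\phi_w^a$. For its natural filtration, $\omega_t\ge c$.

For $0<\theta<1$, let $\mathcal W$ be the set of words with $\phi_w\le\theta$ that have no proper suffix with this property. Every infinite past has exactly one suffix in $\mathcal W$. These words satisfy $\phi_w\asymp\theta$ and have length $O(1+\log(1/\theta))$. Since their $R$-probabilities sum to one,
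$$
|\mathcal W|\asymp\theta^{-a}.
$$

*Upper bounds.* Let $B$ contain $F_v(\pi)$ for every suffix $v$ of a word of $\mathcal W$. These suffixes form a full tree, so $|B|\le2|\mathcal W|$. Any history is either a node of this tree, in which case $u_t\in B$, or ends in some $w\in\mathcal W$, in which case $d(u_t,B)\le Cr_w$.

With $\phi_w=r_w$ and $\theta=1/x$, Proposition 2.3 gives $K_{\rm gen}\le Cx^s$. With $\phi_w=p_wr_w^2$, stationarity gives
$$
\mathbb E\,d(u_t,B)^2\le C\sum_{w\in\mathcal W}p_wr_w^2\le C\theta^{1-q}.
$$
Taking $\theta^{1-q}=1/x$ gives $K_{\rm KL}\le Cx^{q/(1-q)}$.

*Lower bounds.* Let distinct $v,w\in\mathcal W$ have longest common suffix $z$. The symbols preceding $z$ differ. By separation and (D.1),
$$
d(F_vJ,F_wJ)\ge cr_z\ge c'\max(r_v,r_w).
$$
Thus a codebook with at most $|\mathcal W|/2$ points is at distance at least $c'r_w/2$ from $F_wJ$ for at least half of the words $w\in\mathcal W$.

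Together with the codebooks above, this gives $N(r)\asymp r^{-s}$ and $M(\delta)\asymp\delta^{-q/(1-q)}$. These identify the two dimensions, and (4.2) gives the KL lower bound.

For uniform accuracy take $\phi_w=r_w$ and $\theta=C_1/x$, where $C_1\ge1$. We may assume $\theta<1$, since the claim is trivial for bounded $x$. If $K\le|\mathcal W|/2$, then $\mathbb E_Rd(u_t,B_t)\ge c\theta$ for all $t\ge C\log x$. When $T$ is at least a sufficiently large multiple of $\log x$, Proposition 3.2 gives $cT\theta\le16\ell\varepsilon$. This fails for large $C_1$. So $K_{\rm init}\ge cx^s$ in that range, and (2.1) gives $K_{\rm gen}\ge cx^s$ for every $T$.

### D.3. Covering images

Here $X=J$, by uniqueness of the attractor. A uniform grid in $J$ and Proposition 2.3 give $K_{\rm gen}\le Cx$. For the converse we construct a stationary test process whose belief has a bounded density. Work in log-odds coordinates, so that $0<c\le|F_y'|\le\kappa$ on $J$.

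*An invariant density.* Put $\varphi_y(z)=\operatorname{dist}(z,\mathbb R\setminus F_yJ)$ and $\chi_y=\varphi_y/\sum_{y'}\varphi_{y'}$. Outside a finite subset of $J$, the functions $\chi_y$ are defined and sum to one.

Each $\chi_y$ is positive and Lipschitz on the interior of $F_yJ$. Indeed, numerator and denominator are piecewise linear, and the denominator can vanish only at an endpoint of that interval. Near such an endpoint their ratio is constant.

Define
$$
a_y=|F_y'|\,(\chi_y\circ F_y),\qquad \mathcal Lf=\sum_ya_y\,(f\circ F_y).
$$
A change of variables gives $\int_J\mathcal Lf=\int_Jf$. For Lipschitz $f$, differentiation gives
$$
\|(\mathcal Lf)'\|_1\le\kappa\int_J\mathcal L|f'|+C\|f\|_1=\kappa\|f'\|_1+C\|f\|_1.
$$
The iterates of the uniform density therefore have uniformly bounded variation. By Helly's theorem, their Cesàro averages have a subsequential $L^1$ limit $\rho$. It is a probability density of bounded variation, and $\mathcal L\rho=\rho$ almost everywhere.

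Such a density is bounded, and it is positive on some open interval. That interval contains $F_v(J)$ for some word $v$. The weights $a_y$ are positive in the interior of $J$, so the term indexed by $v$ in $\mathcal L^{|v|}\rho=\rho$ shows that $\rho>0$ almost everywhere.

*The test process.* Draw $\xi_0$ with density $\rho$. From $\xi_t=\xi$, emit $y$ with probability
$$
a_y(\xi)\,\rho(F_y\xi)/\rho(\xi),
$$
and move to $F_y\xi$. These probabilities sum to one almost everywhere. The chain is stationary, because $\int\mathcal L(\rho f)=\int\rho f$ for bounded $f$.

Take $\mathcal G_t=\sigma(\xi_0,Y_{1:t})$. Then $\omega_t=\omega(\xi_t)$ for a function with $0<\omega\le1$ almost everywhere. The measure $\omega\rho\,d\xi$ has positive mass and bounded density. The $c/K$-neighbourhood of any $K$ points carries at most half of its mass, so
$$
\mathbb E_R[\omega_t\,d(\xi_t,B_t)]\ge c/K.
$$
Since $d(u_t,\xi_t)\le C\kappa^t$, Proposition 3.2 gives
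$$
c(T-\ell)/K\le16\ell\varepsilon+C.
$$
This proves $K_{\rm init}\ge cT$ for fixed $\varepsilon$. Applying it with $(kT,k\varepsilon)$ and letting $k\to\infty$ proves $K_{\rm gen}\ge cx$, by (2.1). ∎

### D.4. The two-regime model

Here $\det L_y=0.054$ for both symbols. The images of $[1/5,4/5]$ are $[8/37,5/13]$ and $[8/13,29/37]$, so the source is separated. One more update gives $F_1(X)\subseteq[317/505,29/37]$. By symmetry, the larger next-symbol probability lies in $[0.6,0.73]$ throughout $X$.

Put $h_a(p)=p^{-a}+(1-p)^{-a}$. For $u\in X$ and $a>0$, successive conditioning gives
$$
h_a(0.6)^n\le\sum_{|w|=n}\mathsf P_u(w)^{-a}\le h_a(0.73)^n.
$$
The sums in (5.1) are $0.054^{ns}\sum p_w^{-2s}$ and $0.054^{2nq}\sum p_w^{-3q}$. Direct evaluation gives
$$
0.054^{0.47}h_{0.94}(0.6)>1>0.054^{0.73}h_{1.46}(0.73),
$$
$$
0.054^{0.376}h_{0.564}(0.6)>1>0.054^{0.44}h_{0.66}(0.73).
$$
Hence $0.47<s<0.73$ and $0.188<q<0.22$, which gives the table in Section 5.2.
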